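\documentclass[10pt]{amsart}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Div}{\nabla\!\cdot}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jump}[1]{[\![#1]\!]}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\rod}{\mathcal{R}}

\begin{document}

\title{How sparse can the pressure operator be in uniform preconditioners for the anisotropic mixed Darcy problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

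\begin{abstract}
Uniform block preconditioners for the mixed Darcy problem can be built from any operator that is spectrally equivalent to the pressure Schur complement. We ask how many nonzero entries such an operator needs when its pattern is arbitrary, so that distant cells may be coupled. We consider lowest order Raviart--Thomas elements on quasi-uniform meshes of a convex polytope with $N$ cells, no-flux boundary conditions, and a constant conductivity equal to $k_1$ in one direction and to $k_0\le k_1$ across it. On the uniform triangulation of a square the answer is, up to constant factors,
\[
N+N\bigl(\alpha^2\min\{k_1/k_0,\,N\}\bigr)^{1/3},
\]
where $\alpha$ is the sine of the smallest angle between the strong direction and an edge. Thus $O(N)$ entries suffice on an aligned mesh, whereas $N^{4/3}$ is the exact order for any fixed misalignment once $k_1/k_0\ge N$. The lower bound holds on every mesh considered, and the upper bound whenever all cells are comparably misaligned. In three dimensions we prove corresponding bounds that match up to the square root of a logarithm, and the exponent $4/3$ appears again.
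\end{abstract}

\maketitle

\section{Introduction}
We study the mixed Darcy system
\begin{equation}\label{eq:darcy}
\KK^{-1}\uu-\nabla p=\mathbf{f},\quad \Div\uu=g\quad\text{in }\Omega,\qquad \uu\cdot\nn=0\quad\text{on }\partial\Omega,
\end{equation}
on a bounded convex polytope $\Omega\subset\reals^d$, $d=2,3$. The conductivity is constant and has one strong direction:
\[
\KK=k_1\bb\bb^T+k_0(I-\bb\bb^T),\qquad |\bb|=1,\quad 0<k_0\le k_1 .
\]
For $d=2$ this covers every symmetric positive definite tensor. We discretize with lowest order Raviart--Thomas fluxes and piecewise constant pressures, on a shape regular, quasi-uniform simplicial mesh with $N$ cells and mesh size $h\le1$. Let $A$ be the $\KK^{-1}$-weighted mass operator, $B$ the divergence, and $S=BA^{-1}B^T$ the pressure Schur complement.

Within the operator preconditioning framework \cite{MW}, B{\ae}rland, Kuchta, Mardal and Thompson \cite{BKMT} proposed to precondition
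\begin{equation}\label{eq:prec}
\mathcal{A}=\begin{bmatrix}A&B^T\\B&0\end{bmatrix}
\qquad\text{by}\qquad
\mathcal{B}(P)=\begin{bmatrix}(A+B^TB)^{-1}&0\\0&I+P^{-1}\end{bmatrix},
\end{equation}
where $P$ stands in for $S$. This choice leaves the divergence term unscaled as the conductivity tends to zero, which is useful in coupled problems. For a scalar conductivity one may take for $P$ the interior penalty operator of \cite{RVW}. Under anisotropy that choice deteriorates. For $k_1/k_0=10^8$, Table~2 of \cite{BKMT} reports condition numbers $14.5$, $27.3$ and $53.5$ on three successive meshes, against $2.6$ for $P=S$, and that paper closes by asking for a suitable local operator.

A sparse operator need not be local, and sparsifiers of graphs usually are not. We therefore ask a different question: \emph{if any pattern is allowed, how many nonzero entries does an operator need in order to be equivalent to $S$ uniformly in $\KK$ and $h$?}

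The answer depends on the position of $\bb$ relative to the facets $F$ of the mesh, boundary facets included. Set
\begin{equation}\label{eq:M}
\alpha=\min_F|\bb\cdot\nn_F|,\qquad
M=\max\Bigl\{1,\ \alpha\min\bigl\{\sqrt{k_1/k_0},\,h^{-1}\bigr\}\Bigr\}.
\end{equation}
Our first result is a lower bound. Every $P$ with $S\le P\le\kappa S$ satisfies
\begin{equation}\label{eq:lower}
\nnz(P)\gtrsim \kappa^{-2}N\cdot
\begin{cases}M^{2/3},&d=2,\\ M/\sqrt{\log 2M},&d=3.\end{cases}
\end{equation}
Our second result is a construction with $\kappa\lesssim1$ that has $O(M^{2/3})$ entries per row for $d=2$, and $O(M)$ for $d=3$. It assumes that the cells are comparably misaligned, in the following sense: for some fixed $\gamma\ge1$,
\begin{equation}\label{eq:H}\tag{H}
\text{in each cell, all facets except at most two satisfy } |\bb\cdot\nn_F|\le\gamma\alpha .
\end{equation}
This holds on any family of meshes for which $\alpha$ stays away from zero, and on the uniform triangulations used in \cite{BKMT} it holds with $\gamma=1$ for every $\bb$. Under \eqref{eq:H} the two bounds match in the plane, and in space they differ by $\sqrt{\log 2M}$.

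Standard sparse substitutes for $S$ have $O(N)$ entries. Besides \cite{RVW}, they include those obtained from a diagonal approximation of $A$ \cite{PS} or from element-wise inverses \cite{KSW}, and \eqref{eq:lower} applies to all of them. For arbitrary patterns, the principal positive result is that every weighted graph Laplacian is equivalent to one with $O(N)$ entries \cite{BSS}. Finite element stiffness matrices were reduced to graph Laplacians in \cite{BHV}, with constants that depend on mesh quality. The closest lower bounds that we know concern other problems: approximation of the all-ones matrix in the spectral norm \cite{BDM}, and sparsification of a given sum of semidefinite matrices by reweighting its terms \cite{BKLM}. We are not aware of an earlier sharp superlinear bound for a finite element Schur complement.

The proofs borrow several ideas. The lower bound views a row of $P$ as a short exponential sum, and uses a discrete form of an inequality of Borwein and Erd\'elyi \cite{BE}. The construction starts from a multilevel splitting \cite{BPX,Xu} on grids that do not resolve the boundary, as in \cite{KY}. Its dense terms are then thinned with expanders \cite{HLW} and with three devices from numerical integration: Fibonacci lattices \cite{Za}, random shifts \cite{CP} and folding \cite{Hi}.

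Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:norm} identifies the norm induced by $S$. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two bounds and draw the consequences for \eqref{eq:prec}. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the $L^2$ inner product and norm, and $|\cdot|$ for the Euclidean norm. The constants in $\lesssim$ and $\simeq$ depend only on $\Omega$, on the shape regularity and quasi-uniformity of the mesh and, where \eqref{eq:H} is assumed, on $\gamma$. The mesh is assumed to have an interior vertex.

Let $\VV_h$ be the lowest order Raviart--Thomas space with zero normal trace, and $Q_h$ the piecewise constants. Then
\[
(Sq,q)=\sup_{\vv\in\VV_h}\frac{(q,\Div\vv)^2}{(\KK^{-1}\vv,\vv)},\qquad q\in Q_h,
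\]
and the kernel of $S$ consists of the constants. Operators on $Q_h$ are self-adjoint in $L^2$ and are ordered as quadratic forms. Their entries refer to the basis of cell indicators, and $\nnz$ counts the nonzero ones. In \eqref{eq:prec} the pressures have mean zero, and $P$ is positive semidefinite with the same kernel as $S$.

In the proofs we dilate $\Omega$ by $1/h$, keeping its name, and divide $\KK$ by $k_0$. This multiplies $S$ by $h^2/k_0$. Cells now have size $\simeq1$, and $\Omega$ has diameter and inradius $\simeq1/h$. We use coordinates $z=(x,y)\in\reals\times\reals^m$, $m=d-1$, with the $x$-axis along $\bb$, and split $\vv=(v_\parallel,\vv_\perp)$ accordingly. With $\delta=\sqrt{k_0/k_1}$, the quadratic form of $S$ becomes
\[
s(q)=\sup_{\vv\in\VV_h}\frac{(q,\Div\vv)^2}{\norm{\vv}_\delta^2},\qquad
\norm{\vv}_\delta^2=\delta^2\norm{v_\parallel}^2+\norm{\vv_\perp}^2 .
\]
On a cell $T$ we have $\vv=\mathbf{a}+cz$ with a scalar $c$. Hence $v_\parallel$ does not depend on $y$ there, and $|c|\lesssim\norm{\vv_\perp}_T$. In particular
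\begin{equation}\label{eq:div}
\norm{\Div\vv}\lesssim\norm{\vv_\perp},\qquad s(q)\lesssim\norm{q}^2 .
\end{equation}

Let $\Lambda$ be the largest power of two not exceeding $\min\{\delta^{-1},h^{-1}\}$, and $\beta$ the largest number $2^{-i}$, $i\ge0$, not exceeding $\max\{\alpha,\Lambda^{-1}\}$. Then
\[
\Lambda^{-1}\le\beta\le1,\qquad \alpha\le2\beta,\qquad M/4\le\beta\Lambda\le M .
\]
For an open set $\omega$ and $f\in L^2(\omega)$ define
\[
\tn{\phi}^2=\Lambda^{-2}\norm{\phi}^2+\norm{\partial_x\phi}^2+\beta^2\norm{\nabla_y\phi}^2,
\qquad
|f|_{*,\omega}=\sup_{\phi\in H^1_0(\omega)}\frac{|(f,\partial_x\phi)|}{\tn{\phi}} .
\]
This seminorm increases with $\omega$, and $|f|_{*,\omega}\le\norm{f}_\omega$. Functions in $H^1_0$ and in $\VV_h$ are extended by zero.

Let $|q|_J^2$ be the sum of the squared jumps $\jump{q}^2$ over the interior facets. We will often use that
\begin{equation}\label{eq:chain}
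\norm{q\circ\pi_1-q\circ\pi_2}_\omega\lesssim|q|_J
\quad\text{for measurable }\pi_1,\pi_2:\omega\to\Omega\text{ with }|\pi_i(z)-z|\lesssim1 .
\end{equation}
Indeed, the square of the left side is $\lesssim\sum|q_T-q_{T'}|^2$, summed over pairs of cells at bounded distance. By convexity, a generic segment joins such a pair within $\Omega$. It crosses boundedly many facets, and each facet serves boundedly many pairs.

Finally, place the origin at the center of a largest ball in $\Omega$. For $\lambda=1+Ch$ with a suitable $C$, the set $\Omega'=\lambda\Omega=\Omega+(\lambda-1)\Omega$ contains all points within distance $2$ of $\Omega$. Put $q'(z)=q(z/\lambda)$ on $\Omega'$. Then $|z/\lambda-z|\lesssim1$ on $\Omega'$, and a change of variables gives
\begin{equation}\label{eq:dilate}
|q'|_{*,\Omega'}\lesssim|q|_{*,\Omega}.
\end{equation}

\section{The discrete pressure norm}\label{sec:norm}
Both bounds rest on the following description of $S$.

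\begin{proposition}[A uniform-in-$\KK$ description of the Schur complement]\label{prop:norm}
For all $q\in Q_h$ and all nonzero $\phi\in H^1_0(\Omega)$,
\begin{equation}\label{eq:general}
\frac{(q,\partial_x\phi)^2}{\Lambda^{-2}\norm{\phi}^2+\norm{\nabla\phi}^2}
\lesssim s(q)\lesssim |q|_J^2+|q|_{*,\Omega}^2 .
\end{equation}
If \eqref{eq:H} holds, then $s(q)\simeq|q|_J^2+|q|_{*,\Omega}^2$.
\end{proposition}

\begin{proof}
We start with the upper bound. Let $\rho$ be an even mollifier supported in the unit ball, and put $\tilde q=\rho*q'$ on $\overline\Omega$. Since $\int\rho=1$ and $\int\nabla\rho=0$, \eqref{eq:chain} gives $\norm{q-\tilde q}_\Omega+\norm{\nabla\tilde q}_\Omega\lesssim|q|_J$. Given $\vv\in\VV_h$, let $\phi=\rho*v_\parallel\in C_c^\infty(\Omega')$. Integration by parts shows that
\[
(q,\Div\vv)=(q-\tilde q,\Div\vv)-(\nabla_y\tilde q,\vv_\perp)+(q',\partial_x\phi).
\]
By \eqref{eq:div} and \eqref{eq:dilate}, it remains to prove $\tn{\phi}\lesssim\norm{\vv}_\delta$.

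The zero extension of $\vv$ lies in $\mathbf{H}(\operatorname{div};\reals^d)$, so
$\partial_x\phi=\rho*\Div\vv-\nabla_y\cdot(\rho*\vv_\perp)$. Therefore
\[
\norm{\partial_x\phi}+\norm{\partial_x\nabla_y\phi}\lesssim\norm{\vv_\perp}.
\]
The Poincar\'e inequality in $x$ now gives $h(\norm{\phi}+\norm{\nabla_y\phi})\lesssim\norm{\vv_\perp}$. We also have $\norm{\phi}+\norm{\nabla_y\phi}\lesssim\norm{v_\parallel}$. As $\Lambda^{-1}\le2\max\{\delta,h\}$, it follows that
\[
\Lambda^{-1}(\norm{\phi}+\norm{\nabla_y\phi})\lesssim\norm{\vv}_\delta .
\]
Next, $\nabla_yv_\parallel$ is a measure carried by the facets, with density at most $|\jump{v_\parallel}|$. Continuity of the normal component gives $\alpha|\jump{v_\parallel}|\le|\jump{\vv_\perp}|$ on every facet, including those on the boundary. Hence
\[
\alpha^2\norm{\nabla_y\phi}^2\lesssim\sum_F\norm{\jump{\vv_\perp}}_F^2\lesssim\norm{\vv_\perp}^2 .
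\]
Since $\beta\le\max\{\alpha,\Lambda^{-1}\}$, the upper bound follows.

We turn to the lower bounds. The field whose facet fluxes are the jumps of $q$ shows that $|q|_J^2\lesssim s(q)$. For $\phi\in C_c^\infty(\Omega)$, let $\vv$ be the canonical interpolant of $\phi\bb$, so that $(q,\Div\vv)=(q,\partial_x\phi)$. Its flux through $F$ is $(\bb\cdot\nn_F)\int_F\phi$. We have
\[
|\phi(z)|\le\int_0^1(|\phi|+|\partial_x\phi|)(z+t\bb)\,dt,
\]
and the map $(z,t)\mapsto z+t\bb$ on $F\times[0,1]$ has Jacobian $|\bb\cdot\nn_F|$. The flux is thus bounded by the integral of $|\phi|+|\partial_x\phi|$ over $F+[0,1]\bb$. These sets have bounded volume and bounded overlap, so $\norm{\vv}\lesssim\norm{\phi}+\norm{\partial_x\phi}$.

Suppose that $|\bb\cdot\nn_F|\le\bar\alpha$ on all facets of a cell $T$ other than $F_1$ and $F_2$. Let $c$ be the mean of $\phi$ on $F_1$, and put $\ww=\vv-c\bb$ on $T$. The flux of $\ww$ through $F_1$ vanishes. Through a facet other than $F_1,F_2$ it is $O(\bar\alpha\norm{\nabla\phi}_T)$, by the trace and Poincar\'e inequalities. The fluxes sum to $\int_T\partial_x\phi$, which bounds the one through $F_2$. Hence
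\[
\norm{\vv_\perp}_T\le\norm{\ww}_T\lesssim\norm{\partial_x\phi}_T+\bar\alpha\norm{\nabla\phi}_T .
\]
If the same $\bar\alpha$ serves for all cells, we obtain
$\norm{\vv}_\delta\lesssim\Lambda^{-1}\norm{\phi}+\norm{\partial_x\phi}+\bar\alpha\norm{\nabla\phi}$.
The choice $\bar\alpha=1$ is always possible and gives the left side of \eqref{eq:general}. Under \eqref{eq:H} we may take $\bar\alpha=\gamma\alpha\lesssim\beta$, which gives $|q|_{*,\Omega}^2\lesssim s(q)$.
\end{proof}

\begin{remark}
The norm $\tn{\cdot}$ is of Brinkman type. On a misaligned mesh, a discrete flow along $\bb$ pays for its variation across $\bb$, although \eqref{eq:darcy} contains no viscous term. This is a form of the locking known for anisotropic diffusion \cite{BS}.
\end{remark}

\section{Necessary sparsity and preconditioning}\label{sec:lower}
Condition \eqref{eq:H} is not needed in this section.

\begin{proposition}[A lower bound for arbitrary patterns]\label{prop:lower}
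If $S\le P\le\kappa S$, then \eqref{eq:lower} holds.
\end{proposition}

We use a lattice version of the inequality for shift invariant spaces in \cite{BE}.

\begin{lemma}\label{lem:exp}
Let $\Psi(j)=\sum_{\nu=1}^rc_\nu e^{\mathrm{i}j\cdot\xi_\nu}$ for $j\in\Z^m$, with arbitrary $\xi_\nu\in\reals^m$. For every integer $R\ge1$,
\[
|\Psi(0)|^2\le rR^{-m}\sum_{|j|_\infty<R}|\Psi(j)|^2 .
\]
\end{lemma}

\begin{proof}
Restrict the $r$ exponentials to $\Gamma=\{0,\dots,R-1\}^m$. The orthogonal projection onto their span has trace at most $r$, so its diagonal entry at some $j^*\in\Gamma$ is at most $rR^{-m}$. Thus $|f(j^*)|^2\le rR^{-m}\sum_\Gamma|f|^2$ for all $f$ in the span. Take $f=\Psi(\cdot-j^*)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The diagonal of $P$ is positive, so $\nnz(P)\ge N$, and we may assume that $M$ exceeds any fixed constant. Let $\ell=c\Lambda$, where the constant $c$ is so small that $\Omega$ contains $\gtrsim N/\ell^d$ disjoint open cubes of side $\ell$ parallel to the axes. Since $\ell\gtrsim M$, the side $\ell$ is large. Fix one such cube $\omega$.

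Transport a fixed nonzero function of $C_c^\infty((0,1)^d)$ to $\omega$, multiply it by $\ell$, and call the result $\phi_0$. Let $f=\partial_x\phi_0$. Then $\norm{f}^2\simeq\ell^d$, and the derivatives of $f$ of order $i$ are $O(\ell^{-i})$. For $j\in\Z^m$ put $f_j=fe^{\mathrm{i}j\cdot y/M}$, and let $u_j$ be the piecewise constant function with value $f_j(z_T)$ on $T$, where $z_T=(x_T,y_T)$ is the barycenter. Quadratic forms act on complex functions by adding their values on the real and imaginary parts. The Lipschitz constant of $f_j$ gives
\begin{equation}\label{eq:sample}
\norm{u_j-f_j}^2+|u_j|_J^2\lesssim\ell^d\bigl(\ell^{-2}+|j|^2M^{-2}\bigr).
\end{equation}
In particular $(u_0,\partial_x\phi_0)=(u_0,f)\gtrsim\ell^d$. The left side of \eqref{eq:general}, with $\phi=\phi_0$, then yields
\begin{equation}\label{eq:big}
(Pu_0,u_0)\ge s(u_0)\gtrsim\ell^d .
\end{equation}

Modulation across $\bb$ lowers the energy. Let $j\ne0$ and $\phi\in H^1_0(\Omega)$. Integrating by parts first in $x$, and then in the direction $j$, we find
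\[
|(f_j,\partial_x\phi)|
\le\frac{M}{|j|}\bigl(\norm{\partial_xf}\norm{\nabla_y\phi}+\norm{\nabla_y\partial_xf}\norm{\phi}\bigr)
\lesssim\frac{M\ell^{d/2}}{|j|}\Bigl(\frac1{\beta\ell}+\frac{\Lambda}{\ell^2}\Bigr)\tn{\phi}
\lesssim\frac{\ell^{d/2}}{|j|}\tn{\phi}.
\]
By \eqref{eq:div} we have $\norm{P}\lesssim\kappa$, so $\norm{Pu}^2\le\norm{P}(Pu,u)\lesssim\kappa^2s(u)$. Together with \eqref{eq:general} and \eqref{eq:sample} this gives
\begin{equation}\label{eq:small}
\norm{Pu_j}^2\lesssim\kappa^2\ell^d\Bigl(\frac{|j|^2}{M^2}+\frac1{1+|j|^2}\Bigr).
\end{equation}
For $j=0$ the same bound follows from \eqref{eq:div}.

Let row $T$ of $P$ have $r_T$ nonzero entries. Wherever they are located,
\[
(Pu_j)_T=\sum_{T'}P_{TT'}f(z_{T'})e^{\mathrm{i}j\cdot y_{T'}/M}
\]
is an exponential sum in $j$ with at most $r_T$ terms. By \eqref{eq:big}, Lemma~\ref{lem:exp} and the Cauchy--Schwarz inequality,
\[
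\ell^{2d}\lesssim\Bigl(\sum_{z_T\in\omega}|(Pu_0)_T|\Bigr)^2
\lesssim R^{-m}\Bigl(\sum_{z_T\in\omega}r_T\Bigr)\sum_{|j|_\infty<R}\norm{Pu_j}^2 .
\]
Inserting \eqref{eq:small}, we obtain
\[
\sum_{z_T\in\omega}r_T\gtrsim\frac{\kappa^{-2}\ell^dR^m}{R^{m+2}M^{-2}+(\log2R)^{m-1}} .
\]
Take $R=\lceil M^{2/3}\rceil$ if $m=1$, and $R=\lceil M^{1/2}(\log2M)^{1/4}\rceil$ if $m=2$. Summation over the cubes gives \eqref{eq:lower}.
\end{proof}

For small conductivities, the regime for which \eqref{eq:prec} was designed, the bound passes to the block system. By its condition number we mean the ratio of the extreme moduli of its eigenvalues.

\begin{corollary}[Sparsity required by the block preconditioner]\label{cor:lower}
There is a constant $c>0$ with the following property. If $\mathcal{B}(P)\mathcal{A}$ has condition number at most $\kappa$, and $k_0\le ch^2/\kappa^2$, then \eqref{eq:lower} holds with $\kappa^{-8}$ in place of $\kappa^{-2}$.
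\end{corollary}

\begin{proof}
We work in the original units. The Woodbury formula gives
\begin{equation}\label{eq:wood}
B(A+B^TB)^{-1}B^T=(I+S^{-1})^{-1}.
\end{equation}
Since the mesh has an interior vertex, $\VV_h$ contains a nonzero divergence-free field $\vv$, and $(\vv,0)$ is an eigenvector with eigenvalue $1$. All eigenvalues therefore have modulus in $[\kappa^{-1},\kappa]$. The operator $\mathcal{B}(P)\mathcal{A}$ is self-adjoint in the inner product defined by $\mathcal{B}(P)^{-1}$. Comparing the norms of $(0,q)$ and its image, using \eqref{eq:wood}, and inverting, we get
\[
\kappa^{-2}(I+S^{-1})\le I+P^{-1}\le\kappa^2(I+S^{-1}).
\]
By \eqref{eq:div}, $\norm{S}\lesssim k_0h^{-2}$. For small $c$ we thus have $2\kappa^2I\le S^{-1}$, and then $S\le2\kappa^2P\le4\kappa^4S$. Apply Proposition~\ref{prop:lower}.
\end{proof}

\section{Sufficient sparsity and preconditioning}\label{sec:upper}
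Throughout this section \eqref{eq:H} is assumed. Put $\mu=2m/(m+2)$, so that $\mu=2/3$ for $d=2$ and $\mu=1$ for $d=3$.

\begin{proposition}[A sparse, uniformly equivalent pressure operator]\label{prop:upper}
Under \eqref{eq:H} there is an operator $P$ with $S\le P\le C_0S$, where $C_0\lesssim1$, that has $\lesssim M^\mu$ nonzero entries in each row.
\end{proposition}

We first replace $s$ by an explicit sum of dense terms. We then show how to thin one such term, and finally control the sum of the errors.

\subsection{A multilevel form}
Call an open unit cube of the integer grid a \emph{voxel} if it meets $\Omega$. Let $\Omega^\square$ be the interior of the union of the closed voxels, so that $\Omega\subset\Omega^\square\subset\Omega'$. For each voxel choose a cell that meets it. Each cell is chosen $O(1)$ times. Given $q\in Q_h$, let $U$ take on each voxel the value of $q$ on the chosen cell.

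For a function on a set of lattice points or voxels, $|DU|^2$ denotes the sum of the squared differences between nearest neighbors in that set. By \eqref{eq:chain},
\[
\norm{U-q}_\Omega+\norm{U-q'}_{\Omega^\square}+|DU|\lesssim|q|_J .
\]
Proposition~\ref{prop:norm} and \eqref{eq:dilate} therefore give
\begin{equation}\label{eq:voxel}
|q|_J^2+|DU|^2+|U|_{*,\Omega^\square}^2\lesssim s(q)\lesssim|q|_J^2+|U|_{*,\Omega}^2 .
\end{equation}
We will use the left inequality in the following form:
\begin{equation}\label{eq:test}
\text{if }\phi\in H^1_0(\Omega^\square),\ \ (U,\partial_x\phi)=X\ \text{ and }\ \tn{\phi}^2\lesssim X,\quad\text{then } X\lesssim s(q).
\end{equation}

For each line of voxels parallel to $\bb$ and each $\nu\in\Z$, the voxels of that line with $|x-\nu/\beta|<1/\beta$ form a \emph{rod} $\rod$, if there are any. By convexity they are consecutive. Each voxel belongs to two rods, counted by their indices. With $\bar U_\rod$ the mean over a rod, set
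\[
G=\sum_\rod\norm{U-\bar U_\rod}_\rod^2 .
\]

The \emph{levels} are $n=1,2,4,\dots,n_*$, where $n_*=\beta\Lambda\le M$. Put $\ell_n=n/\beta\le\Lambda$. Let $X_n$ be the span of the tensor product hat functions on the grid $\ell_n\Z\times n\Z^m$. Each hat $\varphi_E$ has height one and is supported on a box $E$ with sides $2\ell_n,2n,\dots,2n$. Let $\mathcal{E}_n$ consist of the boxes contained in $\overline\Omega$, and set
\[
g_E=\ell_nn^{-m}(U,\partial_x\varphi_E)^2,\qquad E\in\mathcal{E}_n .
\]

\begin{lemma}\label{lem:multi}
$\displaystyle s(q)\simeq|q|_J^2+G+\sum_n\sum_{E\in\mathcal{E}_n}g_E$.
\end{lemma}

\begin{proof}
In the stretched variables $(x,y/\beta)$ the grids are cubic with spacing $\ell_n$, the domain is still convex, and $\tn{\phi}^2$ becomes $\Lambda^{-2}\norm{\phi}^2+\norm{\nabla\phi}^2$. All integrals change by the same factor. Let $\Pi_n\phi\in X_n$ have as coefficient of $\varphi_E$ the mean of $\phi$ over $E$. We use two standard multilevel estimates on $\reals^d$, for $\phi_n\in X_n$ and compactly supported $\phi\in H^1$:
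\begin{equation}\label{eq:bpx}
\tn{\textstyle\sum_n\phi_n}^2\lesssim\sum_n\ell_n^{-2}\norm{\phi_n}^2,
\qquad
\sum_n\ell_n^{-2}\norm{\phi-\Pi_n\phi}^2\lesssim\tn{\phi}^2 .
\end{equation}
The first follows from $\ell_n\le\Lambda$ and the strengthened Cauchy--Schwarz inequality \cite{Xu}, which in the stretched variables reads
\[
|(\nabla\phi_n,\nabla\phi_{n'})|\lesssim(n/n')^{1/2}\,\ell_n^{-1}\norm{\phi_n}\,\ell_{n'}^{-1}\norm{\phi_{n'}},\qquad n\le n'.
\]
For the second, note that $\Pi_n$ is local, is bounded in $L^2$, and reproduces affine functions. Splitting $\phi$ at frequency $1/\ell_n$ gives $\norm{\phi-\Pi_n\phi}^2\lesssim\int\min\{1,\ell_n^4|\xi|^4\}|\hat\phi|^2\,d\xi$, and $\sum_n\min\{\ell_n^{-2},\ell_n^2|\xi|^4\}\lesssim|\xi|^2$. We also have
\begin{equation}\label{eq:riesz}
\ell_n^{-2}\norm{\textstyle\sum_Ec_E\varphi_E}^2\simeq n^m\ell_n^{-1}\sum_Ec_E^2 .
\end{equation}

Take $\phi=\sum_n\sum_{E\in\mathcal{E}_n}c_E\varphi_E$ with $c_E=\ell_nn^{-m}(U,\partial_x\varphi_E)$. Then \eqref{eq:test}, \eqref{eq:bpx} and \eqref{eq:riesz} show that $\sum g_E\lesssim s(q)$. Next take $\phi=\sum_\rod\Phi_\rod(x)\chi_\rod(y)$. Here $\Phi_\rod$ is the primitive of $U-\bar U_\rod$ that vanishes at both ends of the rod, and $\chi_\rod$ is a translate of a fixed bump of integral one, supported in the cross-section. Then $(U,\partial_x\phi)=G$. Since $\beta\norm{\Phi_\rod}\le2\norm{\Phi_\rod'}$ and $\Lambda^{-1}\le\beta$, we have $\tn{\phi}^2\lesssim G$. Hence $G\lesssim s(q)$.

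For the converse let $\phi\in H^1_0(\Omega)$, and let $\Pi_n^0$ retain only the terms of $\Pi_n$ with $E\in\mathcal{E}_n$. A discarded box that meets $\Omega$ also meets $\partial\Omega$. Thus $\norm{(\Pi_n-\Pi_n^0)\phi}^2$ is bounded by a multiple of the integral of $\phi^2$ over the points within stretched distance $C\ell_n$ of $\partial\Omega$. On every convex domain Hardy's inequality $\int\phi^2/\dist(\cdot,\partial\Omega)^2\le4\int|\nabla\phi|^2$ holds \cite{MMP}. Using it in the stretched variables, we get
\[
\sum_n\ell_n^{-2}\norm{\phi-\Pi_n^0\phi}^2\lesssim\tn{\phi}^2 .
\]
Put $\phi_{n_*}=\Pi^0_{n_*}\phi$, $\phi_n=(\Pi_n^0-\Pi^0_{2n})\phi$ for $n<n_*$, and $\psi=\phi-\Pi_1^0\phi$. A hat is a combination of finer hats supported in its own box, so $\phi_n$ involves only boxes of $\mathcal{E}_n$. We have $\phi=\psi+\sum_n\phi_n$ and, using \eqref{eq:bpx} for the last term,
\[
\sum_n\ell_n^{-2}\norm{\phi_n}^2+\beta^2\norm{\psi}^2+\norm{\partial_x\psi}^2\lesssim\tn{\phi}^2 .
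\]
By \eqref{eq:riesz}, $|\sum_n(U,\partial_x\phi_n)|\lesssim(\sum g_E)^{1/2}\tn{\phi}$. Finally, write $\psi=\sum_\nu\theta_\nu\psi$, where $\theta_\nu(x)$ are the hats on $\beta^{-1}\Z$. The function $\partial_x(\theta_\nu\psi)$ has integral zero on each rod with index $\nu$, so the rod means may be subtracted from $U$. This gives
\begin{equation}\label{eq:rod}
|(U,\partial_x\psi)|\lesssim G^{1/2}\bigl(\norm{\partial_x\psi}+\beta\norm{\psi}\bigr),
\end{equation}
an estimate valid for any $\psi\in H^1_0(\Omega)$. Hence $|U|_{*,\Omega}^2\lesssim G+\sum g_E$, and \eqref{eq:voxel} completes the proof.
\end{proof}

\subsection{Sparse substitutes for an average}
Along $\bb$ we use expanders. Let $J_\ell$ be the $\ell\times\ell$ matrix with all entries $1/\ell$. The existence of bounded degree expanders of every size \cite{HLW} provides, for every $\ell$, a symmetric stochastic matrix within spectral distance $1/2$ of $J_\ell$, with an absolutely bounded number of nonzero entries per row. Taking powers, we obtain for each $\eta\in(0,1/2]$ a symmetric stochastic matrix $W$ with
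\begin{equation}\label{eq:expander}
\norm{W-J_\ell}\le\eta\quad\text{and at most }\eta^{-c_0}\text{ nonzero entries per row},
\end{equation}
where $c_0$ is an absolute constant.

Across $\bb$ the error must be controlled by differences of the argument, rather than by its size. This is the step that produces the exponent $\mu$.

\begin{lemma}\label{lem:fib}
Let $n\ge1$ be an integer and $0<\eta\le1$. There is a symmetric matrix $Y$, indexed by $\{1,\dots,2n\}^m$, with $\lesssim(n/\eta)^\mu$ nonzero entries per row, such that
\[
\Bigl|w^TYw-n^{-m}\Bigl(\sum_jw_j\Bigr)^2\Bigr|\lesssim\eta\,|Dw|^2
\]
for every $w:\Z^m\to\reals$ supported in $\{1,\dots,2n\}^m$.
\end{lemma}

\begin{proof}
Let $L_*=(n^m\eta^2)^{1/(m+2)}\le n$, so that $(n/L_*)^m=(n/\eta)^\mu=L_*^2/\eta^2$. If $L_*<3$, the dense matrix with entries $n^{-m}$ will do. Otherwise let $L\in(L_*/2,L_*]$ be the largest Fibonacci number not exceeding $L_*$, and let $a$ be its predecessor. Cover the index set by $r=\lceil2n/L\rceil^m$ disjoint lattice cubes $\Gamma$ of side $L$. Then
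\[
r\simeq(n/L)^m\simeq(n/\eta)^\mu,\qquad r\ge L^2/\eta^2\ge\max\{9,L^m\}.
\]

\emph{The lattice.} For $\xi\in\Z_L^m$ let $\langle\xi\rangle=\max_i\dist(\xi_i,L\Z)$. Cassini's identity $a^2+aL-L^2=\pm1$ shows that multiplication by $a$ permutes $\Z_L^m$. We recall the classical property (cf.\ \cite{Za})
\begin{equation}\label{eq:zaremba}
\langle\xi\rangle\langle a\xi\rangle\ge L/6,\qquad\xi\ne0 .
\end{equation}
It suffices to treat $m=1$. Let $0<|\xi|\le L/2$ and $\xi'=a\xi-pL$, with $p\in\Z$ and $|\xi'|\le L/2$. The integer $p^2+p\xi-\xi^2$ is nonzero because $\sqrt5$ is irrational. Hence
\[
L^2\le L^2|p^2+p\xi-\xi^2|=|\pm\xi^2+\xi'^2-(2a+L)\xi\xi'|\le L^2/2+3L|\xi\xi'|,
\]
which is \eqref{eq:zaremba}.

\emph{The shifts.} Choose $\sigma_{\Gamma\Gamma'}\in\Z_L^m$ independently and uniformly for all ordered pairs of cubes. For $\xi\ne0$, the $r\times r$ matrix
$H_\xi=(e^{2\pi\mathrm{i}\,\xi\cdot\sigma_{\Gamma\Gamma'}/L})$
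has independent entries of mean zero. A real $r\times r$ matrix with independent, mean zero entries bounded by one has norm at most $C\sqrt r$ with probability at least $1-2e^{-r}$ \cite[Theorem 4.4.5]{Ve}. Apply this to the real and imaginary parts of each $H_\xi$. Since $4L^me^{-r}\le4re^{-r}<1$, we can fix the shifts so that $\norm{H_\xi}\lesssim\sqrt r$ for all $\xi\ne0$.

\emph{The matrix.} Identify $\{1,\dots,L\}$ with $\Z_L$ by listing the odd numbers in increasing order and then the even numbers in decreasing order. Cyclic neighbors are then at distance at most two. Doing so in each coordinate, we regard the restriction $w_\Gamma$ of $w$ to a cube as a function on $\Z_L^m$. Let $\hat w(\xi)\in\mathbb{C}^r$ collect the unitary Fourier coefficients of the $w_\Gamma$. Each cyclic difference is a sum of at most two ordinary ones, so
\begin{equation}\label{eq:fold}
\sum_\xi L^{-2}\langle\xi\rangle^2|\hat w(\xi)|^2\lesssim|Dw|^2 .
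\end{equation}
Define $Y$ as the symmetric matrix of the quadratic form
\[
w^TYw=\frac{L^m}{n^m}\sum_{\Gamma,\Gamma'}\sum_{j\in\Z_L^m}w_\Gamma(j)\,w_{\Gamma'}(aj+\sigma_{\Gamma\Gamma'})
=\frac{L^m}{n^m}\sum_\xi\hat w(a\xi)^*H_\xi\,\hat w(\xi).
\]
It has at most $2r$ nonzero entries per row. The term $\xi=0$ equals $n^{-m}(\sum_jw_j)^2$. By \eqref{eq:zaremba}, \eqref{eq:fold} and the Cauchy--Schwarz inequality, the other terms contribute at most a multiple of
\[
\frac1{\sqrt r}\sum_{\xi\ne0}|\hat w(a\xi)||\hat w(\xi)|
\le\frac{6L}{\sqrt r}\sum_{\xi\ne0}\frac{\langle a\xi\rangle}{L}|\hat w(a\xi)|\,\frac{\langle\xi\rangle}{L}|\hat w(\xi)|
\lesssim\eta|Dw|^2 .\qedhere
\]
\end{proof}

\subsection{Assembly of the operator}
\begin{proof}[Proof of Proposition \ref{prop:upper}]
On a rod of $\ell$ voxels, the term of $G$ has the matrix $I-J_\ell$. Replace it by $I-W$, with $\eta=1/2$ in \eqref{eq:expander}. The resulting form $\tilde G$ satisfies $G/2\le\tilde G\le3G/2$ and has $O(1)$ entries per row.

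Now fix a level $n$, write $\ell=\ell_n$, and let $E\in\mathcal{E}_n$. Index its voxels by $(i,j)$, with $1\le i\le2\ell$ and $j\in\{1,\dots,2n\}^m$. Let $\vartheta(y)$ be the transverse factor of $\varphi_E$, and $t_j$ its integral over the cross-section $j$. Then $0\le t_j\le1$ and $\sum_jt_j=n^m$. Neighboring values of $t$ differ by at most $1/n$, also after extension by zero. For $1\le i\le\ell$ define
\[
Z_{i,j}=U_{i,j}-U_{i+\ell,j},\qquad w_i=(t_jZ_{i,j})_j,\qquad \zeta_i=n^{-m/2}\sum_jt_jZ_{i,j},
\]
and extend $w_i$ by zero to $\Z^m$. Since $(U,\partial_x\varphi_E)=\ell^{-1}n^{m/2}\sum_i\zeta_i$, we have $g_E=\zeta^TJ_\ell\zeta$. We claim that
\begin{equation}\label{eq:level}
\sum_{E\in\mathcal{E}_n}\Bigl(|\zeta|^2+\sum_i|Dw_i|^2\Bigr)\lesssim s(q).
\end{equation}

Let $\Phi(x)$ vanish at both ends of $E$ and have slope $\zeta_i$ in position $i$ and slope $-\zeta_i$ in position $i+\ell$. The function $\phi_E=n^{-m/2}\Phi\vartheta\in H^1_0(E)$ satisfies $(U,\partial_x\phi_E)=|\zeta|^2$. Moreover $\norm{\Phi}\le2\ell\norm{\Phi'}$, $\beta|\nabla\vartheta|\lesssim1/\ell$ and $\ell\le\Lambda$, so $\tn{\phi_E}^2\lesssim|\zeta|^2$. At most $2^d$ boxes of one level overlap. Hence \eqref{eq:test}, applied to $\sum_E\phi_E$, gives $\sum_E|\zeta|^2\lesssim s(q)$.

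The $t$-weighted mean of $Z_i=(Z_{i,j})_j$ is $n^{-m/2}\zeta_i$. The Poincar\'e inequality on $\{1,\dots,2n\}^m$ therefore gives $|Z_i|^2\lesssim n^2|DZ_i|^2+\zeta_i^2$, where the differences are taken within that cube. By the product rule,
\[
|Dw_i|^2\lesssim|DZ_i|^2+n^{-2}|Z_i|^2\lesssim|DZ_i|^2+\zeta_i^2 .
\]
As $\sum_E\sum_i|DZ_i|^2\lesssim|DU|^2\lesssim s(q)$, this proves \eqref{eq:level}.

Take $W$ from \eqref{eq:expander} and $Y$ from Lemma~\ref{lem:fib}, both with a tolerance $\eta_n$, and replace $g_E$ by
\[
\tilde g_E=\sum_{i,i'}W_{ii'}\,w_i^TYw_{i'} .
\]
With $Y_0=Y-n^{-m}\mathbf{1}\mathbf{1}^T$ we have
\[
\tilde g_E-g_E=\zeta^T(W-J_\ell)\zeta+\sum_{i,i'}W_{ii'}\,w_i^TY_0w_{i'} .
\]
The first term has modulus at most $\eta_n|\zeta|^2$. In the second we diagonalize $W$, whose norm is one. The corresponding orthogonal change in the index $i$ preserves $\sum_i|Dw_i|^2$, so Lemma~\ref{lem:fib} bounds this term by $C\eta_n\sum_i|Dw_i|^2$. By \eqref{eq:level},
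\[
\sum_{E\in\mathcal{E}_n}|\tilde g_E-g_E|\lesssim\eta_n\,s(q).
\]
Choose $\eta_n=\eta_*(n/n_*)^{\mu/(2c_0+2\mu)}$, so that $\sum_n\eta_n\lesssim\eta_*$. For a sufficiently small constant $\eta_*\le1/2$, Lemma~\ref{lem:multi} gives
\begin{equation}\label{eq:P}
|q|_J^2+\tilde G+\sum_n\sum_{E\in\mathcal{E}_n}\tilde g_E\simeq s(q).
\end{equation}
Let $P$ be the operator of a suitable constant multiple of this form.

As a form in $U$, each $\tilde g_E$ has $\lesssim\eta_n^{-c_0}(n/\eta_n)^\mu$ entries per row. A voxel lies in at most $2^d$ boxes per level, so the number of entries in its row is bounded by a multiple of
\[
1+\sum_n\eta_n^{-c_0-\mu}n^\mu\lesssim\sum_n(n\,n_*)^{\mu/2}\lesssim n_*^\mu\le M^\mu .
\]
Each cell is chosen by $O(1)$ voxels, so the same bound holds for the rows of $P$.
\end{proof}

\begin{corollary}[A $\KK$- and $h$-robust block preconditioner]\label{cor:upper}
Assume \eqref{eq:H}, and let $P$ be given by Proposition~\ref{prop:upper}. Then the condition number of $\mathcal{B}(P)\mathcal{A}$ is $\lesssim1$ for all $0<k_0\le k_1$.
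\end{corollary}

\begin{proof}
Use the norms defined by $\mathcal{B}(S)^{-1}$. The form of $A$ is bounded, and coercive on the kernel of $B$, with constant one. By \eqref{eq:wood}, the continuity and inf-sup constants of $B$ are also one. The Brezzi conditions thus bound the condition number of $\mathcal{B}(S)\mathcal{A}$ by an absolute constant \cite{MW}. Passing to $P$ changes the pressure block by a factor of at most $C_0$.
\end{proof}

We can also decide when a two-point operator suffices, that is, a weighted graph Laplacian $\sum c_{TT'}(q_T-q_{T'})^2$ with $c_{TT'}\ge0$ and arbitrary pairs of cells.

\begin{corollary}[Two-point operators]\label{cor:graph}
Under \eqref{eq:H}, there is a weighted graph Laplacian $P$ of bounded degree with $S\le P\le\kappa S$ and $\kappa\lesssim M^2$. Every weighted graph Laplacian with $S\le P\le\kappa S$, however dense, has $\kappa\gtrsim M^{1/3}$.
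\end{corollary}

\begin{proof}
The form $|q|_J^2+\tilde G$ is a graph Laplacian of bounded degree, and it is $\lesssim s(q)$. By \eqref{eq:rod}, $|U|_{*,\Omega}^2\lesssim(\beta\Lambda)^2G$, so the first claim follows from \eqref{eq:voxel}. By \cite{BSS}, every weighted graph Laplacian $P$ admits $\tilde P$ with $P\le\tilde P\le2P$ and $\nnz(\tilde P)\lesssim N$. Proposition~\ref{prop:lower}, applied to $\tilde P$, gives the second claim in both dimensions.
\end{proof}

\section{Examples}\label{sec:examples}
Fix $\kappa\ge C_0$, and let $\mathcal{N}$ be the least value of $\nnz(P)$ among all $P$ with $S\le P\le\kappa S$. In this section the constants may also depend on $\kappa$.

\subsection{A rotated tensor on the unit square}
Divide the unit square into equal squares, cut each along the diagonal of direction $(1,1)$, and let $\bb=(\cos\theta,\sin\theta)$. This is the type of mesh and tensor tested in \cite[Section 5.2]{BKMT}, here with the no-flux condition on the whole boundary. All triangles have the same three edge directions, so \eqref{eq:H} holds with $\gamma=1$ and
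\[
\alpha=\min\{|\sin\theta|,\ |\cos\theta|,\ |\sin(\theta-\pi/4)|\}.
\]
Propositions~\ref{prop:lower} and~\ref{prop:upper} give, uniformly in $\theta$, $k_0$, $k_1$ and $N$,
\[
\mathcal{N}\simeq N+N\bigl(\alpha^2\min\{k_1/k_0,\,N\}\bigr)^{1/3}.
\]
At the angles $\theta=0$ and $\theta=\pi/4$ we have $M=1$. The jump operator, supplemented by a bounded number of connections per cell along the strong direction, is then robust for every anisotropy by Corollary~\ref{cor:graph}. At any fixed angle with $\alpha>0$ we have instead $\mathcal{N}\simeq N^{4/3}$ for $k_1/k_0\ge N$, with constants depending on the angle. Tests at aligned angles therefore do not reveal the number of entries needed in general.

\subsection{Unstructured meshes}
If every cell has an edge parallel to $\bb$, then $\alpha=0$ and \eqref{eq:H} holds, so $\mathcal{N}\simeq N$ in both dimensions. If instead $\alpha\ge\alpha_0>0$, then \eqref{eq:H} holds with $\gamma=1/\alpha_0$. For $k_1/k_0\ge h^{-2}$ we then have $M\simeq N^{1/d}$, and so, with constants depending on $\alpha_0$,
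\[
\mathcal{N}\simeq N^{4/3}\quad(d=2),\qquad
\frac{N^{4/3}}{\sqrt{\log N}}\lesssim\mathcal{N}\lesssim N^{4/3}\quad(d=3).
\]

\section{Conclusion}\label{sec:conclusion}
For lowest order Raviart--Thomas elements, a constant conductivity with one strong direction, and quasi-uniform meshes of a convex polytope that satisfy \eqref{eq:H}, the number $M$ of \eqref{eq:M} governs how sparse a uniform substitute for the pressure Schur complement can be. In the plane the exact order is $NM^{2/3}$. In three dimensions our bounds leave a factor $\sqrt{\log2M}$, and we do not know which of them is sharp. We have not determined the optimal dependence on $\kappa$, and we have not treated variable tensors or tensors with two strong directions.

The lower bound concerns operators assembled on the pressure space. It does not limit the cost of applying $S^{-1}$ by other means, for instance through a larger sparse system with facet unknowns. Likewise, Proposition~\ref{prop:upper} establishes the attainable order, with constants that we have neither optimized nor tested numerically.

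\end{document}
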